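# Caught in the Act: Gradient Descent Drives Deep VAEs to Posterior Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Depth has long been suspected of steering variational autoencoders (VAEs) into bad local minima where the posterior equals the prior. We prove this for the training trajectory itself. Take a normalized residual decoder of width $m$ and depth between $C\log m$ and any polynomial in $m$, with Gaussian hidden weights and a zero-initialized output layer. With probability tending to one, gradient descent on all parameters converges to a bad local minimum with exact posterior collapse. This holds for every data set, with a learned decoder variance, from an informative initial encoder, and under any KL warm-start of polynomial length. The logarithmic scale is the right one: when the hidden weights are held fixed, the outcome of training changes sharply at depth $\log m/\log(1/\rho)$, for an explicit $\rho$. At the hidden weights where the VAE stalls, a deterministic autoencoder can fit the data exactly. The trap therefore comes from the combination of depth and encoder noise.

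## 1 Introduction

A Gaussian VAE (Kingma and Welling, 2014; Rezende et al., 2014) has a prior $p=\mathcal N(0,I_\kappa)$, a decoder $\mathcal N(\mu_x(z),\gamma I_d)$, and an encoder that assigns a diagonal Gaussian $q_i$ to each training point $x_i\in\mathbb R^d$, $i\le n$. Up to constants, training minimizes
$$
\mathcal L_\beta=\frac D\gamma+d\log\gamma+\beta R,\qquad D=\frac1n\sum_i\mathbb E_{q_i}|x_i-\mu_x(z)|^2,\qquad R=\frac2n\sum_i \mathbb{KL}[q_i\|p]. \tag{1}
$$
The usual variational bound has $\beta=1$. KL warm-start uses smaller values early in training. *Posterior collapse* means that $q_i=p$ for all $i$.

Dai, Wang and Wipf (2020) argued that collapse is often a local minimum created by depth, and that learning $\gamma$, warm-starting and adding skip connections do not reliably avoid it. They constructed such a minimum for a shallow decoder and two data points. For deep models they relied on a large-$\gamma$ argument and on experiments. It remained open whether training a deep VAE provably ends in collapse, how much depth is needed, and what is responsible. We answer these questions for normalized residual decoders.

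- Section 4 identifies a critical depth. With the hidden weights fixed at initialization, gradient descent collapses just above this depth and avoids collapse just below it.
- Section 5 contains the main result. Gradient descent on *all* layers converges from random initialization to a collapsed local minimum, despite all three remedies above.
- Section 5.2 shows that the deterministic autoencoder (AE) need not share this trap, which revises the explanation proposed by Dai et al.

All proofs are in the appendices.

## 2 Recent Work on the Causes of Collapse

Affine decoders are well understood. Their landscapes are described by Lucas et al. (2019), Wang and Ziyin (2022), Dang et al. (2024) and Doutsas and Figliuzzi (2026), and their learning dynamics by Ichikawa and Hukushima (2024). Wang and Ziyin single out the role of gradient dynamics as an open direction. Doutsas and Figliuzzi note that their thresholds cover neither dynamics nor nonlinear decoders.

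For nonlinear decoders, Li et al. (2025) expand the energy over unrestricted functions. They find that collapse becomes stable when $\gamma$ exceeds the top eigenvalue of the data covariance, and Li (2026) extends this to partial collapse. A learned $\gamma$ never exceeds that eigenvalue at a collapsed point. The minima reached here thus lie where the function-space criterion predicts escape.

Our analysis builds on signal propagation in random networks (Poole et al., 2016; Daniely et al., 2016). Schoenholz et al. (2017) introduced the depth scale $1/\log(1/\rho)$ and related it empirically to trainability. Agarwal et al. (2021) proved that centered activations make distinct inputs nearly orthogonal, which helps interpolation. Our Proposition 4 is an instance of their observation.

Several proof ideas come from elsewhere. Deducing mixing from the motion of two points is standard for random flows (Dolgopyat et al., 2004), as is contraction in a weighted Lipschitz norm (Hairer and Mattingly, 2008). That averages of chaotic systems can depend smoothly on parameters is the theme of linear response theory (Ruelle, 1997). Controlling trajectories of Sobolev vector fields by maximal functions is due to Crippa and De Lellis (2008). Finally, Abbe et al. (2022) turn small initial correlation into a lower bound for noisy gradient descent over a finite horizon. Our result needs no injected gradient noise and holds for all time.

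## 3 A Deep Residual VAE

**Data.** The points $x_1,\dots,x_n$ are distinct and centered, with $n\ge2$ and $d>\kappa$. Write $\bar\gamma=\frac1{nd}\sum_i|x_i|^2$ for the average eigenvalue of their covariance and $\Lambda$ for the largest one.

**Decoder.** Embed the code as $h_0(z)=(z,1,0,\dots,0)/\sqrt{1+|z|^2}\in\mathbb R^m$. Then apply $L\ge1$ residual blocks, each followed by normalization, and an output head:
$$
v_l=\alpha h_{l-1}+\tfrac1m\widetilde W_l\,\varphi(W_lh_{l-1}),\qquad h_l=\frac{v_l}{|v_l|},\qquad f=\varphi(W_{L+1}h_L),\qquad \mu_x=Vf+b. \tag{2}
$$
Here $\alpha\ge0$ is the skip strength. Put $\tilde f=(f,1)$ and $U=(V,b)$, so that $\mu_x=U\tilde f$. The hidden $m\times m$ matrices form a vector $\theta\in\mathbb R^P$, where $P=(2L+1)m^2$. They are initialized from the standard Gaussian law $\nu$. In this scaling, that is the usual initialization with variance one over fan-in.

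**Assumption A.** The activation $\varphi$ is Lipschitz and not affine. For $G\sim\mathcal N(0,1)$,
$$
\mathbb E\varphi(G)=0,\qquad \mathbb E\varphi(G)^2=1,\qquad a:=\mathbb E\,G\varphi(G)\ne0.
$$
Moreover $\sup_t\#\varphi^{-1}(t)<\infty$, and $\mathbb E|\varphi'(G)|^{-r_0}<\infty$ for some $r_0>0$.

After centering and scaling, this covers tanh, leaky ReLU, ELU, softplus, GELU and SiLU. It also covers arbitrarily weak nonlinearities such as $t+\epsilon\tanh t$. None of these activations can produce dead units. Define
$$
\rho=\frac{\alpha^2+a^2}{\alpha^2+1}<1,\qquad \chi=\frac{\alpha^2+\mathbb E\varphi'(G)^2}{\alpha^2+1}>1,\qquad L_*=\frac{\log m}{\log(1/\rho)} .
$$
We assume $\kappa\ge8+8\log(1/\rho)/\log\chi$. The Hermite expansion of $\varphi$ gives $\chi\ge2-\rho$. Hence $\kappa\ge22$ suffices whenever $\rho\ge1/2$, and in particular whenever $\alpha\ge1$.

**Encoder.** Write $q_i=q_{\eta_i}$, where $\eta_i\in\mathbb R^{2\kappa}$ collects the means and log standard deviations. Thus $q_0=p$. An encoder is a map $\omega\mapsto\eta(\omega)=(\eta_1,\dots,\eta_n)$ together with initial parameters $\omega_0$. Put $R_0=R(\omega_0)$.

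**Assumption B.** There are $c_e>0$ and a closed ball $\mathcal B$ about $\omega_0$, of radius greater than $4\sqrt{R_0}/c_e$, on which $\eta$ is $C^2$. At every point of $\mathcal B$ with $\sqrt R\le\sqrt{R_0}+1$, we have $|\nabla R|\ge c_e\sqrt R$.

This is the local Polyak–Łojasiewicz condition commonly used for wide networks (Liu et al., 2022). It holds from every starting point for the *free encoder* $\omega=\eta$ used by Dai et al., because $R$ is then strongly convex on its compact sublevel sets.

**Conventions.** The *collapsed point at $\theta$* is $U=0$, $\gamma=\bar\gamma$, $\eta=0$. The data, the encoder, $\varphi$, $\alpha$ and $\kappa$ are fixed as $m\to\infty$. We write "whp" for "with probability tending to one". Constants $C$ do not depend on $m$, $L$ or time, and $|\cdot|$ is the Euclidean or Frobenius norm.

With $y=(U,\ell,\omega)$ and $\ell=\log\gamma$, gradient descent is
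$$
y_{t+1}=y_t-\tau\nabla_y\mathcal L_{\beta_t}(\theta_t,y_t),\qquad \theta_{t+1}=\theta_t-\tau_h\nabla_\theta\mathcal L_{\beta_t}(\theta_t,y_t),\qquad\theta_0\sim\nu. \tag{3}
$$
A common learning rate in the usual parameterization corresponds to $\tau_h=m\tau$.

## 4 Insights from Fixed Hidden Weights

We begin with $\tau_h=0$, where the critical depth can be found exactly.

**Theorem 1.** *Run (3) with the free encoder, $\tau_h=0$, $\beta_t=1$ and $0<\tau\le m^{-2}$. Let $y_0$ be independent of $\theta_0$, with a density supported in $\{|U|\le1/m,\ |\ell|+|\eta|\le C\}$. Fix $\epsilon>0$.*

*(a) If $L\ge(1+\epsilon)L_*$, then whp the iterates converge to the collapsed point. This point is a local minimum of $\mathcal L_1$ with respect to all parameters, including $\theta$.*

*(b) If $L\le(1-\epsilon)L_*$ and $\Lambda>(1+3/\kappa)\bar\gamma$, then whp the collapsed point has a direction of negative curvature, and the iterates do not converge to any point with $\eta=0$. Here the depth condition can be weakened to $L^2\rho^{-L}=o(m)$, with $\alpha$ allowed to depend on $m$.*

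The condition on $\Lambda$ excludes only nearly isotropic data.

The threshold has a simple explanation. To leave collapse, a shift of the encoder distribution must change the average output of the decoder. Each block retains a fraction $\rho$ of the squared signal produced by such a shift, and the output layer pools $m$ features. The usable signal is therefore about $m\rho^L$, which crosses one at $L=L_*$.

## 5 Extending to Fully Trained Decoders

### 5.1 From Random Initialization to Exact Collapse

One might expect trained hidden layers to recover the lost signal. The network is exponentially sensitive to its early weights, so even tiny updates can rearrange its features. Our main result shows that this does not help.

**Theorem 2.** *Suppose Assumptions A and B hold. For each $k\ge2$ there is a constant $C_*$ with the following property. Run (3) from any fixed $\ell_0$ and any $U_0$ with $|U_0|\le C_0$, where $C_0$ is fixed. Suppose that*
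$$
C_*\log m\le L\le m^k,\qquad m^{-k}\le\tau\le m^{-2},\qquad 0\le\tau_h\le m^k,\qquad \tau_h|U_0|^2\le m^{-C_*}.
$$
*Let $\beta_t\in[0,1]$ be any schedule with $\beta_t=1$ for $t\ge m^k$. Then whp:*

1. *All the gradients exist, and the iterates converge to the collapsed point at some $\theta_\infty$.*
2. *This point is a local minimum of $\mathcal L_1$ in all parameters, and it is not a global minimum.*
3. *At every step, $D\ge d\bar\gamma-m^{-k}$.*

Two cases are worth separating. If the output layer starts at zero, as in Fixup (Zhang et al., 2019), any polynomially bounded hidden learning rate is allowed, including $\tau_h=m\tau$. If the output layer has the usual random initialization, the theorem applies conditionally on $U_0$ whenever $\tau_h$ is below a suitable inverse polynomial.

The error $d\bar\gamma$ is that of always predicting the data mean. Conclusion 3 therefore says that the model never reconstructs anything, even temporarily.

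Local stability cannot prove Theorem 2, since the encoder starts far from the prior. Nor does a lazy-training argument apply, since pointwise bounds control the features only over distances exponentially small in $L$. What makes the proof possible is that *averages* over $z$ are much smoother in the weights than the features are.

Call $\psi:\mathbb R^\kappa\to\mathbb R$ *admissible* if $|\psi(z)|\le C(1+|z|^2)^{-(\kappa+1)/2}$. Write $\|Y\|_{2,2}^2=\mathbb E_\nu(|Y|^2+|\nabla Y|^2+|\nabla^2Y|^2)$, with weak derivatives.

**Proposition 3.** *Let $(F,M)$ be $(f,\sqrt m)$ or $(\tilde f\tilde f^\top,m)$. For admissible $\psi$, put $Y(\theta)=\int F(z)\psi(z)\,dz$. Fix $\rho'\in(\rho,1)$. For all large $m$ and every $L$,*
$$
\|Y\|_{2,2}^2\le CM^2L^2 .
$$
*If moreover $\int\psi=0$, then*
$$
\mathbb E|Y|^2\le CM^2\rho'^{\,L},\qquad \|Y\|_{2,2}^2\le CM^2L^2\rho'^{\,L/3}.
$$

Taking $\psi=q_i-p$ shows that the coupling between encoder and decoder is exponentially small, together with its first two derivatives. This is a statement about Gaussian weights, and training could in principle find the exceptional ones. We exclude this by showing that the map $\theta_0\mapsto\theta_t$ nearly preserves Gaussian measure, uniformly in $t$.

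### 5.2 Practical Implications

Dai et al. traced collapse to bad minima of the underlying deterministic AE. The minima reached here have a different origin.

**Proposition 4.** *Fix distinct codes $z_1,\dots,z_n$ and let $L\ge L_*$. Whp there is a $V$ with $Vf(z_i)=x_i$ for all $i$. With the free encoder, $\mathcal L_1$ is unbounded below at the same $\theta$. Both statements also hold whp at the limit $\theta_\infty$ of Theorem 2.*

The AE loss is convex in the output layer. So at these codes, and at the very hidden weights where the VAE stops, the AE has a straight descent path to zero error. Depth separates individual codes well, but it makes noisy codes indistinguishable on average.

This explains why warm-start fails. Theorem 2 allows the KL term to be switched off entirely for $m^k$ steps. The encoder noise remains during that time, and the gradient that would reduce it is negligible.

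Skip connections of fixed strength only multiply the critical depth by a constant. For centered GELU and $m=512$, the asymptotic formula gives $L_*\approx19$ at $\alpha=0$ and $L_*\approx42$ at $\alpha=1$. Scaling the residual branches by $L^{-1/2}$ is different. With $\alpha=\sqrt L$ we have $\rho^{-L}\le e$, so Theorem 1(b) applies at every depth $L=o(\sqrt m)$. This is consistent with the scaling used for very deep VAEs by Child (2021).

## 6 Discussion

For the decoders (2), the route to collapse is as follows.

1. Beyond logarithmic depth, the decoder's average response barely depends on the encoder.
2. This insensitivity survives training of the hidden layers.
3. The output layer then shrinks to zero, and the KL term moves the encoder to the prior unopposed.

The results have limits. They use the exact expectations in (1), and do not cover Monte Carlo gradients. They concern complete collapse, for fixed data and large width. Plain ReLU and unnormalized networks lie outside our assumptions. We have not shown that the constant of Theorem 1 remains sharp when all layers are trained. We have also not treated a large initial output layer together with a large hidden learning rate.

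## Appendix A. Two Inputs Passing Through One Block

Let $h(\vartheta)=e_1\cos\vartheta+e_2\sin\vartheta$, and write $c=\cos\vartheta$ and $s=\sin\vartheta$ for $\vartheta\in(0,\pi)$. Set
$$
u(\vartheta)=\varphi(Wh(\vartheta))/\sqrt m,\qquad v(\vartheta)=\alpha h(\vartheta)+\widetilde Wu(\vartheta)/\sqrt m .
$$
Let $\hat\vartheta$ be the angle between $v(0)$ and $v(\vartheta)$, with cosine $\hat c$ and sine $\hat s$. Let $s_u$ be the sine of the angle between $u(0)$ and $u(\vartheta)$. By rotation invariance, $c_l=\langle h_l(z),h_l(z')\rangle$ is a Markov chain with transition $c\mapsto\hat c$.

**Lemma 5.** *For each $r>0$ and $m\ge m_0(r)$, the $r$-th moments of $1/|v(\vartheta)|$, $s/\hat s$ and $s/s_u$ are bounded uniformly in $m$ and $\vartheta$.*

*Proof.* Let $(g_j,g_j')$ be the coordinates of $(Wh(0),Wh(\vartheta))$. Write
$$
Z_1=\varphi(g_1)\varphi(g_2')-\varphi(g_2)\varphi(g_1')=\varphi(g_1)\,(\varphi(g_2')-w),
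$$
where $w$ depends only on $g_1,g_1',g_2$. Given these three variables, $g_2'$ has density at most $1/s$. By the area formula and bounded multiplicity, the set $\{|\varphi-w|\le\delta s,\ |\varphi'|>\sqrt\delta\}$ has length at most $Cs\sqrt\delta$. Also $\mathbb P(|\varphi'(g_2')|\le\sqrt\delta)\le C\delta^{r_0/2}$. Hence
$$
\mathbb P(|\varphi(g_2')-w|\le\delta s)\le C(\delta^{1/2}+\delta^{r_0/2}).
$$
The same bound holds for $\mathbb P(|\varphi(g_1)|\le\delta)$. So $\mathbb E|Z_1/s|^{-r_1}\le C$ for some $r_1>0$.

Disjoint pairs of coordinates give $\lfloor m/2\rfloor$ independent copies $Z_j$. Minkowski's determinant inequality gives $|u(0)\wedge u(\vartheta)|\ge m^{-1}\sum_j|Z_j|$. Bounding the arithmetic mean below by the geometric mean, and using independence and Jensen's inequality, we obtain
$$
\mathbb E|u(0)\wedge u(\vartheta)|^{-r}\le Cs^{-r}\qquad\text{once }\lfloor m/2\rfloor\ge r/r_1 .
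$$

Given $W$, the vector $v(0)$ is Gaussian with covariance $|u(0)|^2I/m$. Given also $v(0)$, the vector $v(\vartheta)$ is Gaussian with covariance $s_u^2|u(\vartheta)|^2I/m$. Shifting a centered Gaussian can only decrease the negative moments of its norm, by Anderson's inequality. Apply this to $v(0)$ and to the projection of $v(\vartheta)$ orthogonal to $v(0)$. It gives $\mathbb E|v(0)\wedge v(\vartheta)|^{-r}\le Cs^{-r}$.

The positive moments of $|u|$ and $|v|$ are bounded, so Cauchy–Schwarz gives the claims about sines. The remaining claim follows from $|v(0)|^{-1}\le|v(\pi/2)|/|v(0)\wedge v(\pi/2)|$. ∎

A Lipschitz map $v$ on the sphere $S^\kappa$ that has a zero satisfies $\int|v|^{-\kappa}=\infty$. By Lemma 5, Fubini and induction on $l$, almost surely no $v_l$ vanishes as $h_0$ ranges over $S^\kappa$. Call such $\theta$ *regular*. The regular set is open, and on it $f$ is locally Lipschitz in $(\theta,h_0)$. The same argument on a circle shows that $\hat\vartheta$ is almost surely Lipschitz in $\vartheta$.

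We will use the following law of large numbers. Let $w,w'\in\mathbb R^m$ have bounded norms. Let $X,X'\in\mathbb R^m$ be independent of $\widetilde W$, with i.i.d. coordinate pairs whose moments of each order are bounded. Then, in every $L^r$,
$$
\langle w+\widetilde WX/m,\ w'+\widetilde WX'/m\rangle=\langle w,w'\rangle+\mathbb EX_1X_1'+O(m^{-1/2}). \tag{4}
$$
This follows from the Marcinkiewicz–Zygmund inequality, applied first conditionally on $X,X'$ and then to $\langle X,X'\rangle/m$.

**Lemma 6.** *Fix $\rho'\in(\rho,1)$. There is $N\ge0$ such that $H(c)=e^{N|c|}s^{1-\kappa}$ satisfies, for all large $m$,*
$$
\mathbb EH(\hat c)\le\rho H(c)+C,\qquad \mathbb E\,\hat c^{\,8}H(\hat c)\le\rho^4c^8H(c)+Cm^{-4},
$$
*and, for almost every $\vartheta$,*
$$
\mathbb E\,|\partial_\vartheta\hat\vartheta|\,H(\hat c)\le\rho'H(c).
$$

*Proof.* Let $a_j$ be the normalized Hermite coefficients of $\varphi$, and put
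$$
K(c)=\frac{\alpha^2c+\sum_{j\ge1}a_j^2c^j}{1+\alpha^2}.
$$
Then $K'(0)=\rho$ and $K'(1)=\chi$. Also $|K(c)|\le K(|c|)<|c|$ for $0<|c|<1$. By (4), Mehler's formula and Lemma 5, the following hold uniformly in $\vartheta$, in every $L^r$:
$$
\hat c=K(c)+O(m^{-1/2}),\qquad \partial_\vartheta\hat c=-sK'(c)+o(1),\qquad |\partial_\vartheta\hat\vartheta|\le\frac{|\partial_\vartheta v|}{|v|}=\sqrt\chi+o(1).
$$

We also have $\hat s^2/(1-K^2)=1+o(1)$ uniformly. To see this, apply (4) to $v(0)$ and $(v(\vartheta)-Kv(0))/\sqrt{1-K^2}$. These vectors are asymptotically orthogonal, each with squared norm $1+\alpha^2$. For $c\ge0$, the moment hypothesis of (4) holds because $\varphi$ is Lipschitz and $\vartheta+1-K\le C\sqrt{1-K^2}$. For $c<0$ it holds by symmetry if $\varphi$ is odd. Otherwise $K$ has terms of both parities, so $|K|$ is bounded away from one on $[-1,0]$.

By Lemma 5, the ratio $T=H(\hat c)/H(c)$ has bounded moments. Hence $T=T_0+o(1)$ in every $L^r$, uniformly in $\vartheta$, where $T_0=H(K(c))/H(c)\le1$.

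Choose $\bar c>0$ with $K'(\bar c)<\min(\rho',\sqrt\rho)$. As $c\uparrow1$,
$$
\Big(\frac{1-c^2}{1-K(c)^2}\Big)^{(\kappa-1)/2}\longrightarrow\chi^{-(\kappa-1)/2}<\rho^4/\chi,
$$
by the assumption on $\kappa$. On compact subsets of $\{0<|c|<1\}$, the exponential factor makes $T_0$ as small as we wish. So for large $N$ we have $T_0\le\rho^4/\chi$ whenever $|c|\ge\bar c$. All three inequalities follow in this region.

For $|c|\le\bar c$, the function $H(c)$ is bounded, and
$$
|\hat c|\le K'(\bar c)|c|+O(m^{-1/2}),\qquad |\partial_\vartheta\hat\vartheta|=|\partial_\vartheta\hat c|/\hat s\le K'(\bar c)+o(1).
$$
The three inequalities now follow from $T_0\le1$, $K'(\bar c)^8<\rho^4$ and $K'(\bar c)<\rho'$. ∎

Iterating the first two inequalities gives, for $z\ne z'$,
$$
\mathbb EH(c_l)\le CH(c_0),\qquad \mathbb E\,c_L^8\le C(\rho^{4L}+m^{-4})H(c_0). \tag{5}
$$
The surface element of $h_0:\mathbb R^\kappa\to S^\kappa$ is $(1+|z|^2)^{-(\kappa+1)/2}dz$. So every admissible $\psi$ satisfies
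$$
\iint|\psi(z)\psi(z')|H(c_0)\,dz\,dz'\le C\int_0^\pi s^{1-\kappa}s^{\kappa-1}d\vartheta\le C. \tag{6}
$$

## Appendix B. Proof of Proposition 3

Since $|f|\le C(\sqrt m+\|W_{L+1}\|_{\rm op})$, we have $|F|\le\bar M$, where $\bar M$ depends only on $W_{L+1}$ and $\mathbb E\bar M^2\le CM^2$.

**Decay.** Let $k_j(\vartheta)$ be the expected inner product of the values of $F$ at two unit inputs at angle $\vartheta$, after $j$ blocks and the final matrix. By Mehler's formula, $k_0$ is a power series in $c$ with nonnegative coefficients whose sum is at most $CM^2$. Hence
$$
|k_0'|\le CM^2s/(1-|c|)\le CM^2H(c).
$$
Since $k_{j+1}(\vartheta)=\mathbb Ek_j(\hat\vartheta)$, the area formula and the last inequality of Lemma 6 give, by induction on $j$,
$$
|k_j(\vartheta_2)-k_j(\vartheta_1)|\le CM^2\rho'^{\,j}\int_{\vartheta_1}^{\vartheta_2}H(\cos\vartheta)\,d\vartheta .
$$
In particular $|k_L(\vartheta)-k_L(\pi/2)|\le CM^2\rho'^{\,L}H(c)$. Now $\mathbb E|Y|^2=\iint\psi(z)\psi(z')k_L$. If $\int\psi=0$, we may subtract the constant $k_L(\pi/2)$, and (6) gives $\mathbb E|Y|^2\le CM^2\rho'^{\,L}$.

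**Smoothness.** Fix one of the $2L+1$ matrices, call it $W$, and condition on the others. The input to $W$ has a direction $e(z)$ that does not depend on $W$. Thus $F(z)=\Xi_z(We(z))$ for some function $\Xi_z$.

Let $\Xi_{z,j}$ be the part of $\Xi_z$ of Hermite degree $j$. The part of $F(z)$ of degree $j$ in $W$ is $\Xi_{z,j}(We(z))$, and
$$
\mathbb E_W\langle\Xi_{z,j}(We(z)),\Xi_{z',j}(We(z'))\rangle=\langle e(z),e(z')\rangle^j\,\langle\Xi_{z,j},\Xi_{z',j}\rangle_{L^2}.
$$
Let $Y_{W,j}$ be the corresponding part of $Y$. We have $\sup_jj^3|c|^j\le Cs^{-6}$, and the directions $e(z)$ are independent of $\bar M$. Cauchy–Schwarz in $j$ therefore gives
$$
\sum_jj^3\,\mathbb E|Y_{W,j}|^2\le CM^2\iint|\psi(z)\psi(z')|\ \mathbb E\sin^{-6}\angle(e(z),e(z'))\le CM^2 .
$$
The last step uses (5), (6) and $\kappa-1\ge6$. When $W$ is one of the $\widetilde W_l$, it also uses the bound on $s/s_u$ in Lemma 5.

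Let $Y_j$ be the part of $Y$ of total degree $j$ in $\theta$. Total degree is the sum of the degrees in the $2L+1$ matrices, so $\sum_jj^3\mathbb E|Y_j|^2\le CM^2L^3$. By Hölder's inequality,
$$
\|Y\|_{2,2}^2=\sum_j(1+j^2)\mathbb E|Y_j|^2\le\mathbb E|Y|^2+(\mathbb E|Y|^2)^{1/3}(CM^2L^3)^{2/3}.
$$
Inserting either $\mathbb E|Y|^2\le CM^2$ or the decay bound finishes the proof. ∎

## Appendix C. Feature Conditioning and Proof of Proposition 4

**Lemma 7.** *Let $L\ge L_*$, and let $\mathcal K\subset\mathbb R^{2\kappa}$ be compact. Whp, for all $\eta\in\mathcal K$,*
$$
\operatorname{Cov}_{q_\eta}f\succeq I/C,\qquad \mathbb E_{q_\eta}\tilde f\tilde f^\top\succeq I/(Cm),\qquad \sup_z|\tilde f|^2\le Cm .
$$

*Proof.* The third bound follows from $\|W_{L+1}\|_{\rm op}\le3\sqrt m$. The second follows from the first and third.

For the first, let $\psi$ be the uniform density on the unit ball. Since $q_\eta\ge\psi/C$, it suffices to bound $\operatorname{Cov}_\psi f$. By (5) and (6), whp $\iint c_L^8\,\psi\psi\le m^{-7/2}$. Condition on such an $h_L$.

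The coordinates $f_i$ are then i.i.d. in $L^2(\psi)$. Their second-moment operator $\mathsf K$ has kernel $\sum_ja_j^2c_L^j$ and trace one. The terms with $j\ge4$ define an operator $0\preceq\mathsf K_4\preceq\mathsf K$ of Hilbert–Schmidt norm at most $m^{-7/4}$. Its trace $a_*=\sum_{j\ge4}a_j^2$ is positive, because $\varphi$ is not a polynomial.

Let $\Pi$ project orthogonally to the constants and to the top $m^3$ eigenfunctions of $\mathsf K$. Then $\|\Pi\mathsf K\Pi\|_{\rm op}\le m^{-3}$, so
$$
\mathbb E\|\Pi f_i\|^2\ge a_*-\sqrt{m^3+1}\,m^{-7/4}\ge a_*/2,\qquad \mathbb E\sum_{i\ne j}\langle\Pi f_i,\Pi f_j\rangle^2\le1/m .
$$
As a function of the $i$-th row of $W_{L+1}$, the norm $\|\Pi f_i\|$ has Lipschitz constant at most
$$
C\|\mathbb E_\psi h_Lh_L^\top\|_{\rm op}^{1/2}\le C\Big(\iint c_L^2\,\psi\psi\Big)^{1/4}\le Cm^{-1/5}.
$$
Gaussian concentration gives $\min_i\|\Pi f_i\|^2\ge a_*/4$ whp. So the Gram matrix of the $\Pi f_i$ is at least $a_*I/8$ whp. Finally, $\operatorname{Cov}_\psi f$ dominates this Gram matrix. ∎

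*Proof of Proposition 4.* By (5), $c_L(z_i,z_j)\to0$ in probability for $i\ne j$. Hence $\langle f(z_i),f(z_j)\rangle/m\to\delta_{ij}$. The vectors $f(z_i)$ are therefore linearly independent whp, which gives $V$.

Now take $b=0$, $q_i=\mathcal N(z_i,\sigma^2I)$ and $\gamma=\sigma^2$. At a regular $\theta$ the map $f$ is Lipschitz, so $D=O(\sigma^2)$ as $\sigma\to0$. Then $\mathcal L_1=2(d-\kappa)\log\sigma+O(1)\to-\infty$. The statement about $\theta_\infty$ follows from (13) below. ∎

## Appendix D. Proof of Theorem 1

### D.1 Above the Critical Depth

Fix a large ball $\mathcal K\subset\mathbb R^{2\kappa}$ about zero, and put $B(\eta)=\mathbb E_{q_\eta}f-\mathbb E_pf$. Every $\eta$-derivative of $q_\eta-p$ has integral zero and is admissible, uniformly on $\mathcal K$.

Choose $\rho'$ close enough to $\rho$ that $m\rho'^{\,L}$ is bounded by a negative power of $m$. Proposition 3 and the Sobolev embedding $H^{\kappa+3}(\mathcal K)\subset C^2(\mathcal K)$ then give, whp,
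$$
\|B\|_{C^2}\le\delta:=m^{-\epsilon'}
$$
for some $\epsilon'\in(0,1)$. We work on this event and that of Lemma 7.

Put $\mathcal E=\frac1n\sum_i\mathbb E_{q_i}|U\tilde f|^2$. Then $|V|^2\le C\mathcal E$ and $|U|^2\le Cm\mathcal E$. On bounded sets $R$ is comparable to $|\eta|^2$. Since the data are centered,
$$
D=d\bar\gamma+\mathcal E-\frac2n\sum_ix_i^\top VB(\eta_i)=d\bar\gamma+\mathcal E+O(\delta\sqrt{R\mathcal E}). \tag{7}
$$

**Local minimality.** At a regular $\theta$, the features depend continuously on $\theta$, uniformly in $z$. So (7) persists for nearby hidden weights, with larger constants. It gives $D\ge d\bar\gamma(1-C\delta^2R)$. Minimizing over $\gamma$, we find for small $R$ that
$$
\mathcal L_1\ge d+d\log(D/d)+R\ge d+d\log\bar\gamma+R/2 .
$$
The collapsed point has energy $d+d\log\bar\gamma$, so it is a local minimum.

**Convergence.** We have $|\nabla_\eta q_\eta|\le C(1+|z|^2)q_\eta$ and $|U\tilde f|^2\le Cm^2\mathcal E$. Splitting the integral at $|z|^2=C\log m$ therefore gives $|\nabla_\eta\mathcal E|\le C\mathcal E\log m$.

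Let $\Phi=R+|U|^2/\delta$. Suppose inductively that $\Phi_t\le R_0+1$ and $|\ell_t-\log\bar\gamma|\le|\ell_0-\log\bar\gamma|+1$. Then $\mathcal E_t\le Cm$, and
$$
|\nabla_UD|^2\le C(m\mathcal E+\delta^2R),\qquad \langle U,\nabla_UD\rangle\ge\mathcal E-C\delta^2R,\qquad |\nabla_\eta D|\le C(\mathcal E\log m+\delta\sqrt{\mathcal E}).
$$
Using $\tau\le m^{-2}$ and the strong convexity of $R$ on bounded sets, one step gives
$$
|U_{t+1}|^2\le|U_t|^2-\tau\mathcal E_t/C+C\tau\delta^2R_t,\qquad R_{t+1}\le(1-\tau/C)R_t+C\tau\mathcal E_t\log m .
$$
Since $\delta\log m\to0$, it follows that $\Phi_{t+1}\le\Phi_t-\tau(R_t+\mathcal E_t/\delta)/C$.

Summing and using (7) gives $\sum_t\tau|D_t-d\bar\gamma|\le C\delta$. The update of $\ell$ is thus a contraction toward $\log\bar\gamma$, plus perturbations of total size $O(\delta)$. This closes the induction. It also shows that $R_t\to0$, $U_t\to0$ and $\ell_t\to\log\bar\gamma$.

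### D.2 Below the Critical Depth

**A linear readout of the code.** Set $w_0=e_1$ and
$$
w_l=\frac{\alpha w_{l-1}+a\widetilde W_lW_lw_{l-1}/m}{\rho\sqrt{1+\alpha^2}},\qquad w=\frac{W_{L+1}w_L}{am}.
$$
A direct computation gives $\mathbb E|w_l|^2=\rho^{-l}$. Condition on the earlier blocks and apply (4). In every $L^r$,
$$
\frac{\langle w_l,v_l\rangle}{\sqrt{1+\alpha^2}}=\langle w_{l-1},h_{l-1}\rangle+|w_{l-1}|\,O(m^{-1/2}),\qquad \frac{|v_l|}{\sqrt{1+\alpha^2}}=1+O(m^{-1/2}).
$$
The constants are uniform in $z$, and also in $\alpha$ because $\rho\ge a^2$. Similarly, $\langle w,f\rangle=\langle w_L,h_L\rangle+|w_L|O(m^{-1/2})$. Adding the errors, with $\xi_0(z)=z_1/\sqrt{1+|z|^2}$, we get
$$
\mathbb E\,\|\langle w,f\rangle-\xi_0\|_{L^2(p)}^2\le CL^2\rho^{-L}/m\to0 .
$$

We have $\mathbb E_p\xi_0=0$ and $\mathbb E_p\xi_0^2\le1/\kappa$. If $X$ is chi-squared with $\kappa+2$ degrees of freedom, then $\mathbb E_pz_1\xi_0=\mathbb E(1+X)^{-1/2}\ge(\kappa+3)^{-1/2}$. So whp some affine function $\xi$ of $f$ has mean zero and variance one under $p$, and $r=\mathbb E_pz_1\xi$ satisfies $r^2\ge\kappa/(\kappa+3)-o(1)$.

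**Negative curvature.** Let $e$ be a unit top eigenvector of the data covariance. Take $\gamma=\bar\gamma$ and $\mu_x=t\,\xi(z)e$. Let $q_i$ be the prior with its first mean coordinate shifted to $tr\langle e,x_i\rangle/\bar\gamma$. The energy changes by
$$
\frac{t^2}{\bar\gamma}\Big(1-\frac{r^2\Lambda}{\bar\gamma}\Big)+O(t^3),
$$
and the coefficient of $t^2$ is negative whp.

**Avoidance.** A limit with $\eta=0$ is stationary, so it has $U\tilde f=0$ almost everywhere and $\gamma=\bar\gamma$. All such points have the same Hessian, whose norm is at most $Cm$ whp. At these points the update map has an invertible Jacobian with an eigenvalue greater than one.

The update map is real analytic, so its Jacobian is invertible almost everywhere, and preimages of null sets are null. By the center-stable manifold theorem, an orbit converging to one of these points eventually enters one of countably many submanifolds of positive codimension. The corresponding initial points form a null set. This last argument is that of Lee et al. (2019). ∎

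## Appendix E. Proof of Theorem 2

### E.1 Preliminaries

We use Stein's theorem that the centered maximal operator over Euclidean balls is bounded on $L^2(\mathbb R^P)$, with a constant independent of $P$ (Stein and Strömberg, 1983).

**Lemma 8.** *Let $\Psi$ be a Hilbert-valued Sobolev function on $\mathbb R^P$. On $\{|\theta|\le P\}$ there is a function $g\ge|\Psi|$, possibly infinite on a null set, such that $\int g^2d\nu\le CP^2\,\mathbb E_\nu(|\Psi|^2+|\nabla\Psi|^2)$ and*
$$
|\Psi(\theta)-\Psi(\theta')|\le|\theta-\theta'|\,(g(\theta)+g(\theta'))\qquad\text{whenever }|\theta-\theta'|\le P^{-3}.
$$

*Proof.* Let $\Psi_r(\theta)$ be the average of $\Psi$ over the ball of radius $r$ about $\theta$. Let $\mathcal M(\theta)$ be the supremum of the corresponding averages of $|\nabla\Psi|$ over $r\le1/P$. At Lebesgue points, $|\Psi-\Psi_r|\le r\mathcal M$.

Take $r=P|\theta-\theta'|$. On the segment from $\theta$ to $\theta'$ we have $|\nabla\Psi_r|\le(1+1/P)^P\mathcal M(\theta)$. So $g=|\Psi|+(P+3)\mathcal M$ works, with $g=\infty$ off the Lebesgue points.

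The Gaussian density varies by a bounded factor on each ball involved. Stein's theorem, applied to $|\nabla\Psi|$ times the square root of the density, gives the integral bound. ∎

Let $\mathcal K$ be a ball containing $0$ and every $\eta_i(\omega)$ with $\omega\in\mathcal B$. Define
$$
S(\theta)=\mathbb E_p\tilde f\tilde f^\top,\qquad A(\theta)(\eta)=\mathbb E_{q_\eta}\tilde f\tilde f^\top-S(\theta).
$$
We regard $A(\theta)$ as an element of the Hilbert space $H^{\kappa+3}(\mathcal K)\subset C^2(\mathcal K)$. It vanishes at $\eta=0$. Write $|U|_S^2=\operatorname{tr}(USU^\top)$. Because the data are centered,
$$
D=d\bar\gamma+|U|_S^2+D_A,\qquad D_A=\frac1n\sum_i\big[\operatorname{tr}(UA(\eta_i)U^\top)-2x_i^\top UA(\eta_i)e_{m+1}\big]. \tag{8}
$$

Below, $Q$ denotes a power of $m$ whose exponent depends only on $k$. It may change from line to line. We put $\varepsilon=m^{-C_1}$, where $C_1$ is chosen last, so that $Q\varepsilon\to0$ for each of the finitely many $Q$ that occur.

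By Proposition 3, we can then choose $C_*\ge2C_1$ so that $L\ge2L_*$, $\|A\|_{2,2}\le\varepsilon^2$ and $\|S\|_{2,2}\le Q$. Apply Lemma 8 to
$$
\Psi=(S,\ \nabla S,\ A/\varepsilon^2,\ \nabla A/\varepsilon^2).
$$
Both $S$ and $A$ are locally Lipschitz on the regular set. So their classical gradients exist and agree with the weak ones outside a null set, on which we set $g=\infty$. For a suitable power $Q_0$ of $m$, the sets $\mathcal G_t=\{|\theta|\le P,\ g(\theta)\le Q_0(1+t)\}$ satisfy
$$
\nu(\{|\theta|\le P\}\setminus\mathcal G_t)\le m^{-1}(1+t)^{-2}. \tag{9}
$$

Write $S_0=S(\theta_0)$. Let $\Omega_0$ be the set of $\theta_0\in\mathcal G_0$ such that
$$
|\theta_0|\le P-1,\qquad I/(Cm)\preceq S_0\preceq CmI,\qquad |U_0|_{S_0}\le C_0+1 .
$$
Then $\nu(\Omega_0)\to1$. The middle condition is Lemma 7. For the last one, $|U_0|_{S_0}^2$ has mean $|U_0|^2$. By Mehler's formula, its variance is at most $C\iint\mathbb E|c_L|\,p(z)p(z')$, which tends to zero by (5) and (6).

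Finally, let $\Omega_T$ be the set of $\theta_0\in\Omega_0$ for which $\theta_t\in\mathcal G_t$ at every $t\le T$. Put
$$
\lambda=1-m^{-k-2},\qquad u_*=\max(|U_0|,\varepsilon).
$$
The hypotheses give $\tau_hu_*^2\le Q\varepsilon^2$.

### E.2 Decay Along One Trajectory

Let $J$ be a fixed compact interval containing $\ell_0$ and all values $\log(D/d)$ with $d\bar\gamma/2\le D\le d\bar\gamma+(C_0+3)^2$. We claim that on $\Omega_T$, for $t\le T+1$,
$$
|U_t|\le u_*\lambda^t,\quad |U_t|_{S_0}\le C_0+2,\quad \sqrt{R_t}\le(\sqrt{R_0}+1)\lambda^t,\quad \omega_t\in\mathcal B,\quad \ell_t\in J. \tag{10}
$$

Assume (10) up to time $t\le T$. Each $\theta$-dependent term of (8) has at least two factors among $U$ and $\eta$. Hence, for $j\le t$,
$$
|\theta_{j+1}-\theta_j|\le\tau_hQ(1+j)u_*^2\lambda^{2j}\le Q\varepsilon^2(1+j)\lambda^{2j}. \tag{11}
$$
Apply Lemma 8 to consecutive iterates and sum. This gives $|S(\theta_t)-S_0|+\|A(\theta_t)\|\le Q\varepsilon^2$. Therefore, up to errors of size $Q\varepsilon^2\lambda^t$,
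$$
U_{t+1}=U_t(I-2\tau e^{-\ell_t}S_0),\qquad \omega_{t+1}=\omega_t-\tau\beta_t\nabla R(\omega_t),\qquad D_t=d\bar\gamma+|U_t|_{S_0}^2 .
$$

*Output layer.* The matrix $I-2\tau e^{-\ell_t}S_0$ commutes with $S_0$ and has spectrum in $[0,1-2m^{-k-2}]$. Since $u_*\ge\varepsilon$, both bounds on $U_{t+1}$ follow. We also obtain $|U_{t+1}|^2\le|U_t|^2-\tau|U_t|_{S_0}^2/C+Q\varepsilon^2\lambda^t$.

*Variance.* The map $\ell\mapsto\ell-\tau(d-D_te^{-\ell})$ is an increasing contraction on $J$, and its fixed point lies in $J$. So $\ell_{t+1}\in J$.

*Encoder.* On $\mathcal B$, the function $\sqrt R$ is Lipschitz and $R$ has bounded Hessian. The descent lemma and Assumption B give
$$
\sqrt{R_{t+1}}\le\sqrt{R_t}-\tfrac{c_e}4\tau\beta_t|\nabla R(\omega_t)|+Q\varepsilon^2\lambda^t .
$$
Summing bounds the length of the encoder's path by $4\sqrt{R_0}/c_e+Q\varepsilon^2$. Inductively, the path stays a fixed distance inside $\mathcal B$, which justifies each application of the descent lemma. For $t\le m^k$ we have $\lambda^{t+1}=1-o(1)$ and $\sqrt{R_{t+1}}\le\sqrt{R_0}+Q\varepsilon^2$. Afterwards $\sqrt R$ contracts by the factor $1-c_e^2\tau/4\le1-2m^{-k-2}$, up to the error term.

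This proves (10). The same estimates give
$$
\sum_{t\le T}\tau\big(|U_t|_{S_0}^2+\beta_t\sqrt{R_t}\big)\le C. \tag{12}
$$

### E.3 Comparing Two Trajectories

We show that $\theta_0\mapsto\theta_{T+1}-\theta_0$ is $Q\varepsilon$-Lipschitz on $\Omega_T$. Take $\theta_0,\theta_0'\in\Omega_T$ at distance $\zeta$, and let $\Delta$ denote differences between their trajectories. By (11), each total displacement is at most $Q\varepsilon^2$. This settles the case $\zeta>\varepsilon$.

Suppose $\zeta\le\varepsilon$, and assume inductively that $|\Delta\theta_j|\le2\zeta$ for $j\le t$. Lemma 8 gives $|\Delta\Psi_t|\le Q(1+t)\zeta$. We first compare the updates of $y_t$ and $y_t'$ at the same hidden weights $\theta_t$. There are three contributions.

*The output layer and variance.* The Hessian of $e^{-\ell}(d\bar\gamma+|U|_S^2)+d\ell$ in a direction $(X,r)$ equals
$$
e^{-\ell}\big(2|X-rU|_S^2+r^2d\bar\gamma-r^2|U|_S^2\big).
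$$
Its eigenvalues therefore lie between $-C|U|_S^2$ and $Cm$. Since $|U|_S^2$ is convex, the gradient step for this term expands the distance by a factor of at most $1+C\tau(|U_t|_S^2+|U_t'|_S^2)$. Here $S=S(\theta_t)$ is within $Q\varepsilon$ of both $S(\theta_0)$ and $S(\theta_0')$.

*The KL term.* As a function of $\eta$, the term $R$ is strongly convex on bounded sets, with gradient $O(\sqrt R)$. Put $\varrho=\sqrt{R_t}+\sqrt{R_t'}$. The chain rule and Taylor's theorem for $\eta(\omega)$ give
$$
\langle\Delta\nabla R,\Delta\omega\rangle\ge|\Delta\eta|^2/C-C\varrho|\Delta\omega|^2,\qquad |\Delta\nabla R|^2\le C|\Delta\eta|^2+C\varrho|\Delta\omega|^2 .
$$
The corresponding expansion factor is at most $1+C\tau\beta_t\varrho$.

*The coupling.* The term $e^{-\ell}D_A$ has $C^2$ norm at most $Q\varepsilon^2$ in $y$.

Next, replacing $\theta_t$ by $\theta_t'$ changes the update of $y_t'$ by at most $Q(1+t)\lambda^tu_*\zeta$, by (8) and (10). Altogether,
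$$
|\Delta y_{t+1}|\le(1+\Gamma_t+Q\varepsilon^2)|\Delta y_t|+Q(1+t)\lambda^tu_*\zeta,
$$
where $\sum_t\Gamma_t\le C$ by (12). As $\Delta y_0=0$, we obtain $|\Delta y_t|\le Q(1+Q\varepsilon^2)^tu_*\zeta$.

Now take differences in $\nabla_\theta\mathcal L$, one factor at a time. Each term of (8) keeps at least one decaying factor. Using $\|\nabla A\|\le Q\varepsilon^2(1+t)$ and $\varepsilon^2\le u_*$, we get
$$
|\Delta(\theta_{t+1}-\theta_t)|\le\tau_hQ(1+t)\lambda^tu_*\big(|\Delta y_t|+u_*\zeta\big).
$$
Since $\lambda(1+Q\varepsilon^2)\le1-m^{-k-2}/2$, the sum over $t$ is at most $Q\tau_hu_*^2\zeta\le Q\varepsilon^2\zeta$. This closes the induction and proves the Lipschitz bound.

### E.4 The Weights Remain Typical

On $\Omega_T$, the map $\theta_0\mapsto\theta_{T+1}$ is the identity plus a map of size $Q\varepsilon^2$ and Lipschitz constant $Q\varepsilon\le1/(2P)$. It is therefore injective, and its inverse expands volume by at most $(1-1/(2P))^{-P}\le2$. The Gaussian densities at $\theta_0$ and $\theta_{T+1}$ differ by a factor of at most two. So for every measurable set $E$,
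$$
\nu\{\theta_0\in\Omega_T:\ \theta_{T+1}\in E\}\le4\,\nu(E). \tag{13}
$$

Since $|\theta_{T+1}|\le P$ on $\Omega_T$, (9) and (13) give $\nu(\Omega_T\setminus\Omega_{T+1})\le4m^{-1}(T+2)^{-2}$. Hence $\Omega_\infty=\bigcap_T\Omega_T$ has probability tending to one.

On $\Omega_\infty$, the bounds (10) and (11) hold for all $t$. Thus $\theta_t$ and $\omega_t$ converge, $U_t\to0$ and $R_t\to0$. Consequently $D_t\to d\bar\gamma$, and the contraction in $\ell$ gives $\gamma_t\to\bar\gamma$. Also $D_t\ge d\bar\gamma-Q\varepsilon^2$ at every step. This proves conclusions 1 and 3.

The Lipschitz and displacement bounds pass to the limit, so (13) also holds for $\theta_\infty$ on $\Omega_\infty$. Every property that holds whp under $\nu$ therefore holds whp at $\theta_\infty$. This completes Proposition 4, and together with Appendix D.1 it shows that the limit is a local minimum. Proposition 4 shows that the limit does not minimize (1) globally over Gaussian encoder distributions and decoder weights. This proves conclusion 2. ∎
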